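# Global convergence of ADMM for the truncated squared hinge loss SVM: period at most two on all data, a local minimizer on almost all data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Support vector machine; Truncated squared hinge loss; ADMM; Global convergence; Linear rate; Periodic orbit

**Abstract.** Wang, Li and Wang proposed the support vector machine with truncated squared hinge loss ($L_{ts}$-SVM) and an alternating direction method of multipliers (ADMM) for it. Their main theorem states that *if* the iterates converge, then the limit is a local minimizer. We show that their algorithm cycles on an open set of data for all large penalties. We then prove convergence for the underlying ADMM, which keeps their working set rule but omits two shortcuts. For every data set, every dual step $\rho\in(4/3,2)$ and every penalty above a data-independent threshold, the iterates converge linearly either to a local minimizer or to a cycle of length two. For almost every data set, every $\rho\in(1,2)$ and every penalty above an explicit data-dependent threshold, the whole sequence converges linearly to a local minimizer. We assume neither boundedness of the iterates nor a rank condition. Examples show that "almost every" cannot be dropped and that $4/3$ cannot be lowered below $6/5$.

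## 1. Introduction

Consider a training set $\{(x_i,y_i):i\in[m]\}$ with $x_i\in\mathbb R^n$ and $y_i\in\{-1,1\}$. A soft-margin support vector machine (SVM) selects a hyperplane $\langle w,x\rangle+b=0$ by balancing $\|w\|^2$ against a loss on the samples. To limit the influence of outliers, Wang, Li and Wang [1] use the loss $\ell_{ts}(s)=\min\{s_+^2,1\}$. In the notation of Table 1, their $L_{ts}$-SVM is

$$\min_{w,b,d}\ \tfrac12\|w\|^2+\eta L_{ts}(d)\quad\text{s.t.}\quad d=r(w,b):=e-Hw-by,\tag{1}$$

where $\eta>0$. They solve (1) by an ADMM with a working set. Their global convergence theorem [1, Theorem 4.2] identifies the limit of the iterates as a local minimizer, but its proof assumes that the whole primal-dual sequence converges. This paper determines when such convergence can be guaranteed.

### 1.1. Related work

a) *ADMM for SVMs with bounded losses.* The conditional form of [1, Theorem 4.2] also appears for the $0/1$ loss [2]. The recent result for a hybrid truncated loss [3, Theorem 6] still assumes convergence of the sequence.

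b) *Nonconvex ADMM with a smooth block.* The standard analyses [4–6] control the multiplier through a smooth block whose matrix satisfies a range condition. For (1) this requires $[H\ y]$ to be surjective, which is impossible when $m>n+1$.

c) *Splitting methods without such a block.* Lin, Yang, Chen and Ma [7] prove convergence of fixed-penalty ADMM for uniformly prox-regular losses, under a subtransversality condition and for a sufficiently large penalty. This is the closest general result known to us. Atenas and Solodov [8] treat Clarke regular functions, using vanishing step sizes. The loss $\ell_{ts}$ has a concave kink at $1$, where it is neither prox-regular nor Clarke regular, so these results do not apply. Tao, Wu and Bian [9] handle the concave kink of the capped-$\ell_1$ penalty by a different algorithm, which applies a restarted ADMM to convex branch problems.

d) *Convex ADMM.* Dual steps up to $2$ are admissible for convex problems whose first block is quadratic [10]. Linear rates for piecewise linear-quadratic convex problems follow from polyhedral error bounds [11, 12]. Our auxiliary Lemma 4.4 and its use belong to this line of work.

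e) *Threshold networks.* Goles and Olivos [13] proved that symmetric threshold networks under parallel updates have period at most two. Proofs by an energy that couples two consecutive states appear in [14, 15]. We borrow this idea. To our knowledge, such an energy has not been found for ADMM before.

### 1.2. ADMM for $L_{ts}$-SVM

For a penalty $\tau>0$, the augmented Lagrangian of (1) is

$$\mathcal L_\tau(w,b,d,\beta)=\tfrac12\|w\|^2+\eta L_{ts}(d)+\langle\beta,d-r(w,b)\rangle+\tfrac\tau2\|d-r(w,b)\|^2 .$$

We study the classical scheme

$$\begin{aligned}d^{k+1}&\in\arg\min_d\mathcal L_\tau(w^k,b^k,d,\beta^k),\\ (w^{k+1},b^{k+1})&=\arg\min_{w,b}\mathcal L_\tau(w,b,d^{k+1},\beta^k),\\ \beta^{k+1}&=\beta^k+\rho\tau\big(d^{k+1}-r(w^{k+1},b^{k+1})\big).\end{aligned}\tag{2}$$

Since $b$ is not penalized, a common translation of the $x_i$ is only a change of variables in (1) and (2). When analyzing (2), we therefore assume $H^\top y=\sum_ix_i=0$. The updates of $w$ and $b$ then decouple, and (2) is the framework [1, (28)] with proximal matrix $G_k=0$.

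Algorithm 1 of [1] adds two shortcuts. It drops the rows outside the working set from the $w$-update, and it resets their multipliers to zero. Example 5.1 shows that our convergence theorem is false for that variant.

### 1.3. Our contributions

(i) *Period at most two on all data.* Let $4/3<\rho<2$ and $\tau>2\rho\eta/(3\rho-4)$. Then the iterates converge linearly to a local minimizer or to a two-cycle (Theorem 4.1). The condition involves neither the data nor their dimensions. For the value $\rho=1.618$ used in [1], it holds whenever $\tau\ge3.79\eta$.

(ii) *Global convergence on almost all data.* A two-cycle gives some samples the weight $1/2$ and forces them close to the decision hyperplane. For almost all data and large $\tau$ this is impossible. The conclusion of [1, Theorem 4.2] then holds for (2) without the convergence hypothesis, and with a linear rate (Theorem 4.2).

(iii) *Necessity of the restrictions.* Some data sets must be excluded in (ii), and the penalty threshold there must depend on the data. Statement (i) fails for every $\rho<6/5$, however large the data-independent penalty is chosen (Section 5).

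### 1.4. Organization

Section 2 collects facts about the proximal operator and an error bound. Section 3 discusses optimality and defines the exceptional data. Section 4 proves the convergence theorems. Section 5 gives the examples, and Section 6 concludes.

### 1.5. Notation

**Table 1.** List of notation.

| Notation | Description |
|---|---|
| $[m]$, $e$, $y$ | $\{1,\dots,m\}$, the vector of ones, the vector of labels |
| $H$ | $[y_1x_1\ \cdots\ y_mx_m]^\top$ |
| $\sigma$ | least positive singular value of $H$ ($\infty$ if $H=0$) |
| $s_+$, $L_{ts}(d)$ | $\max\{s,0\}$, $\ \sum_i\ell_{ts}(d_i)$ |
| $\kappa$, $t$, $\epsilon$ | $1/\tau$, $\ \sqrt{1+2\kappa\eta}$, $\ 1-t^{-2}$ |
| $\theta$, $\mu$ | $1-1/\rho$, $\ 1-2\theta=(2-\rho)/\rho$ |
| $\Delta a^k$, $Da^k$ | $a^{k+1}-a^k$, $\ a^{k+2}-a^k$ |
| $\Delta\{c_k\}$ | $c_{k+1}-c_k$, for a scalar expression $c_k$ |

Linear convergence means that the error is $O(q^k)$ for some $q<1$.

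## 2. Preliminaries

### 2.1. Proximal operator and Moreau envelope

Let $E(g)=\min_d\{\kappa\eta L_{ts}(d)+\frac12\|d-g\|^2\}$, and let $\operatorname{prox}(g)$ be the set of minimizers.

**Definition 2.1.** A set $S\subseteq[m]$ is *admissible* for $g\in\mathbb R^m$ if $g_i\le t$ for $i\in S$ and $g_i\ge t$ for $i\notin S$. For any $S$, let $N_S(g)$ be the vector with entries $\epsilon(g_i)_+$ for $i\in S$ and $0$ for $i\notin S$.

Part (i) of the next lemma is the computation of [1, Lemma 2.2].

**Lemma 2.1.** *(i) We have $\operatorname{prox}(g)=\{g-N_S(g):S\text{ admissible for }g\}$.*

*(ii) Let $S$ be admissible for $g$, and put $\nu=N_S(g)$ and $d=g-\nu$. Then*

$$d_i\le1/t,\quad\nu_i=2\kappa\eta(d_i)_+\quad(i\in S);\qquad d_i\ge t,\quad\nu_i=0\quad(i\notin S).\tag{3}$$

*Moreover $0\le\nu_i\le2\kappa\eta$ and $\frac12\|\nu\|^2\le E(g)\le m\kappa\eta$. For all $g'$,*

$$E(g')\le E(g)+\langle\nu,g'-g\rangle+\tfrac\epsilon2\|g'-g\|^2.\tag{4}$$

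**Proof.** The function $\kappa\eta s_+^2+\frac12(s-g_i)^2$ has minimum $\frac\epsilon2(g_i)_+^2$, attained only at $s=g_i-\epsilon(g_i)_+$. The function $\kappa\eta+\frac12(s-g_i)^2$ has minimum $\kappa\eta=\frac\epsilon2t^2$, attained only at $s=g_i$. Comparing the two gives (i), (3) and the stated bounds.

It also gives $E=\min_SE_S$, where $E_S(g)=\frac\epsilon2\sum_{i\in S}(g_i)_+^2+\kappa\eta(m-|S|)$, and admissible sets attain the minimum. Since $\nabla E_S=N_S$ is $\epsilon$-Lipschitz and $E(g')\le E_S(g')$, we obtain (4). □

Formulas (10) and (32) of [1] contain misprints: $0$ in place of $s$ for $s\le0$, and the divisor $t$ in place of $t^2$. We use the exact proximal operator throughout, also when discussing the algorithm of [1].

### 2.2. An error bound

Robinson proved that a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz. Applied to $(I-T)^{-1}$ at $0$, this reads as follows.

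**Lemma 2.2** ([11, Proposition 1]). *Let $T$ be a continuous piecewise affine self-map of a finite-dimensional normed space, with nonempty fixed point set $F$. There is $\lambda>0$ such that $\operatorname{dist}(z,F)\le\lambda\|z-Tz\|$ whenever $\|z-Tz\|$ is sufficiently small.*

## 3. Optimality theory of $L_{ts}$-SVM

**Definition 3.1** ([1]). A point $(w,b,d)$ is *proximal stationary* if there is $\beta$ such that

$$w+H^\top\beta=0,\qquad\langle y,\beta\rangle=0,\qquad d=r(w,b),\qquad d\in\operatorname{prox}(d-\kappa\beta).$$

**Lemma 3.1** ([1, Theorem 3.2]). *A proximal stationary point is a local minimizer of (1).*

**Proof.** By (3), there is $S$ with $d_i<1$ and $-\beta_i=2\eta(d_i)_+$ on $S$, and with $d_i>1$ and $\beta_i=0$ off $S$. Near $(w,b)$, the objective equals the convex function $\frac12\|w\|^2+\eta\sum_{i\in S}r_i(w,b)_+^2+\eta(m-|S|)$. Its gradient vanishes by the first two equations of Definition 3.1. □

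Two-cycles will be described by weighted convex models. For $\omega\in\{0,\frac12,1\}^m$ and $\xi\in\mathbb R^m$, define

$$f_{\omega,\xi}(w,b)=\tfrac12\|w\|^2+\eta\sum_i\omega_i\big(r_i(w,b)+\xi_i\big)_+^2 .$$

Minimizing $f_{\omega,\xi}$ is equivalent to a convex quadratic program that is bounded below, so a minimizer exists.

**Lemma 3.2.** *Let $(w,b)$ minimize $f_{\omega,\xi}$ and let $(w',b')$ minimize $f_{\omega,0}$. Put $r=r(w,b)$, $r'=r(w',b')$ and $q=(r+\xi)_+-r'_+$. Then $\sum_i\omega_iq_i^2\le\|\xi\|^2$.*

**Proof.** Let $\Omega=\operatorname{diag}(\omega)$. The optimality conditions give $w-w'=2\eta H^\top\Omega q$ and $\langle y,\Omega q\rangle=0$. Since $q_i(r_i+\xi_i-r_i')\ge q_i^2$,

$$0\le\frac{\|w-w'\|^2}{2\eta}=\langle\Omega q,r'-r\rangle\le\langle\Omega q,\xi\rangle-\langle\Omega q,q\rangle .$$

The Cauchy–Schwarz inequality and $\omega_i\le1$ finish the proof. □

Taking $\xi=0$ shows that, when $\omega_i>0$, the number $R_i(\omega):=r_i(w,b)_+$ is the same at all minimizers of $f_{\omega,0}$.

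**Definition 3.2.** The *half-weight gap* of the data is

$$\gamma=\min_\omega\ \max_{i:\ \omega_i=1/2}|R_i(\omega)-1|,$$

where $\omega$ ranges over the vectors in $\{0,\frac12,1\}^m$ with at least one entry equal to $\frac12$.

Thus $\gamma=0$ means that, for one of these weightings, all samples of weight $\frac12$ lie exactly on the fitted hyperplane. The gap does not depend on $\tau$ or $\rho$, and it is unchanged by centering.

**Theorem 3.1.** *Fix $\eta$ and $y$. The data $X=(x_1,\dots,x_m)\in\mathbb R^{mn}$ with $\gamma=0$ lie in the zero set of a nonzero polynomial. In particular, $\gamma>0$ on an open dense set of full Lebesgue measure.*

**Proof.** Suppose $\gamma=0$. Then there are $\omega$, an index $i$ with $\omega_i=\frac12$, and a minimizer of $f_{\omega,0}$ at which $r_i=1$. Let $J=\{j:\omega_j>0,\ r_j>0\}$, so that $i\in J$. The minimizer is a stationary point of

$$\phi(w,b)=\tfrac12\|w\|^2+\eta\sum_{j\in J}\omega_jr_j(w,b)^2 .$$

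Now fix $(\omega,J,i)$ and let $X$ vary. Since $J\ne\emptyset$, the quadratic $\phi$ is strictly convex for every $X$. Hence the value of $r_i$ at its minimizer is an everywhere defined rational function $\psi(X)$, and the given data satisfy $\psi(X)=1$.

This equation is not an identity. If $x_j=y_ja$ for all $j$, then $\phi(a/\|a\|^2,0)=1/(2\|a\|^2)$. Hence $\psi(X)^2\le1/(\eta\|a\|^2)<1$ for large $\|a\|$. The required polynomial is the product of the numerators of $\psi-1$ over the finitely many triples $(\omega,J,i)$. □

## 4. Convergence of ADMM for $L_{ts}$-SVM

### 4.1. ADMM framework

Put $u^k=-\kappa\beta^k$, $r^k=r(w^k,b^k)$ and $g^k=r^k+u^k$. By Lemma 2.1 and $H^\top y=0$, scheme (2) takes the following form.

> **Algorithm 1.** Choose any $w^0$, any $b^0$, and any $\beta^0$ with $\langle y,\beta^0\rangle=0$. For $k=0,1,\dots$:
>
> 1. Choose $S_k$ admissible for $g^k$. Set $\nu^k=N_{S_k}(g^k)$ and $d^{k+1}=g^k-\nu^k$.
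> 2. Set $w^{k+1}=\tau(I+\tau H^\top H)^{-1}H^\top(Hw^k+\nu^k)$.
> 3. Set $b^{k+1}=b^k+\langle y,\nu^k\rangle/m$.
> 4. Set $u^{k+1}=u^k+\rho(r^{k+1}-d^{k+1})$.

The samples outside $S_k$ are those treated as outliers. The support of $\nu^k$ is the working set $\Gamma_k$ of [1], provided that an index with $g_i^k=t$ is put in $S_k$ exactly when $\beta_i^k\ne0$. The results of this section allow any rule for such ties.

Define $p^k=u^k+r^{k+1}-d^{k+1}$ and $v^k=\tau H^\top u^k$. Steps 1 and 4 and the optimality conditions for $(w^{k+1},b^{k+1})$ give

$$p^k=\nu^k+\Delta r^k=(1-\theta)u^{k+1}+\theta u^k,\qquad w^{k+1}=\tau H^\top p^k,\qquad\langle y,p^k\rangle=0.\tag{5}$$

By induction, $\langle y,u^k\rangle=0$ for all $k$. Therefore, for all $j,k,l$,

$$\langle u^k,r^j-r^l\rangle=-\kappa\langle v^k,w^j-w^l\rangle,\qquad\langle p^k,r^j-r^l\rangle=-\kappa\langle w^{k+1},w^j-w^l\rangle.\tag{6}$$

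For $k\ge1$ we also have

$$w^k=(1-\theta)v^k+\theta v^{k-1},\qquad d^k=r^k-(u^k-u^{k-1})/\rho.\tag{7}$$

If $1<\rho<2$, then $\theta,\mu>0$. In that case we define $v^{-1}$ so that the first equation in (7) holds for $k=0$ as well.

**Lemma 4.1.** *For $0<\rho<2$, the iterates are bounded.*

**Proof.** The vectors $\nu^k$ are bounded by Lemma 2.1. The matrix $\tau(I+\tau H^\top H)^{-1}H^\top H$ has norm less than $1$, so $w^k$ is bounded. Since $|\Delta b^k|\le2\kappa\eta$, the vectors $\Delta r^k$ and $p^k$ are bounded. Then $u^{k+1}=(1-\rho)u^k+\rho p^k$ shows that $u^k$ is bounded.

Hence $g^k+b^ky$ is bounded. So there is $M$ such that $|b^k|>M$ implies $g_i^k\notin[0,t]$ for all $i$, and then $\nu^k=0$ and $b^{k+1}=b^k$. Thus $|b^k|\le\max\{|b^0|,M+2\kappa\eta\}$. Finally, $d^k$ is bounded by (7). □

### 4.2. A two-step energy

Algorithm 1 can have two-cycles, so no energy can force $\Delta u^k\to0$ in general. We construct one that controls the differences over two steps:

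$$\begin{aligned}\Phi_k={}&E(g^k)+E(g^{k+1})+\kappa\langle w^k,w^{k+1}\rangle-\langle u^k,u^{k+1}\rangle\\&-\tfrac\theta2\|\Delta u^k\|^2-\tfrac12\|\Delta r^k\|^2+\tfrac{\kappa\mu}2\|\Delta v^k\|^2+\tfrac{\kappa\theta}4\|Dv^{k-1}\|^2 .\end{aligned}$$

**Lemma 4.2.** *For $1<\rho<2$ and $k\ge0$, we have $\Phi_{k+1}\le\Phi_k-\frac12Q_k$, where*

$$\begin{aligned}Q_k&=\|Dr^k\|^2+\langle Dr^k,Du^k\rangle+\theta\|Du^k\|^2-\epsilon\|Dg^k\|^2\\&=(1-\epsilon)\|Dg^k\|^2-\langle Dg^k,Du^k\rangle+\theta\|Du^k\|^2 .\end{aligned}\tag{8}$$

**Proof.** The two expressions agree because $Dg^k=Dr^k+Du^k$. Apply (4) with $g=g^k$ and $g'=g^{k+2}$, and use (5):

$$\Delta\{E(g^k)+E(g^{k+1})\}\le\langle p^k-\Delta r^k,Du^k+Dr^k\rangle+\tfrac\epsilon2\|Dg^k\|^2.\tag{9}$$

Every vector sequence $a^k$ satisfies

$$\langle a^{k+1},Da^k\rangle=\Delta\{\langle a^k,a^{k+1}\rangle\},\qquad\langle\Delta a^k,Da^k\rangle=\tfrac12\|Da^k\|^2-\tfrac12\Delta\{\|\Delta a^k\|^2\}.$$

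We treat the four inner products in (9) in turn.

(i) Since $p^k=u^{k+1}-\theta\Delta u^k$,

$$\langle p^k,Du^k\rangle=\Delta\{\langle u^k,u^{k+1}\rangle+\tfrac\theta2\|\Delta u^k\|^2\}-\tfrac\theta2\|Du^k\|^2 .$$

(ii) By (6),

$$\langle p^k,Dr^k\rangle=-\kappa\langle w^{k+1},Dw^k\rangle=-\kappa\Delta\{\langle w^k,w^{k+1}\rangle\}.$$

(iii) The second identity above gives

$$-\langle\Delta r^k,Dr^k\rangle=\tfrac12\Delta\{\|\Delta r^k\|^2\}-\tfrac12\|Dr^k\|^2 .$$

(iv) Write $2\Delta r^k=Dr^k-(\Delta r^{k+1}-\Delta r^k)$. By (6),

$$-\langle\Delta r^k,Du^k\rangle=-\tfrac12\langle Dr^k,Du^k\rangle-\tfrac\kappa2\langle\Delta w^{k+1}-\Delta w^k,Dv^k\rangle .$$

By (7), $\Delta w^k=\mu\Delta v^k+\theta Dv^{k-1}$. Since $Dv^k=\Delta v^{k+1}+\Delta v^k$,

$$\begin{aligned}\langle\Delta w^{k+1}-\Delta w^k,Dv^k\rangle&=\mu\Delta\{\|\Delta v^k\|^2\}+\theta\langle Dv^k-Dv^{k-1},Dv^k\rangle\\&\ge\Delta\{\mu\|\Delta v^k\|^2+\tfrac\theta2\|Dv^{k-1}\|^2\}.\end{aligned}$$

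Substitute (i)–(iv) into (9) and move all terms of the form $\Delta\{\cdot\}$ to the left. This gives $\Delta\{\Phi_k\}\le-\frac12Q_k$. □

We use either of two parameter conditions. The first is independent of the data, and the second covers a wider range of dual steps:

$$\tfrac43<\rho<2,\qquad\tau>\frac{2\rho\eta}{3\rho-4};\tag{A}$$

$$1<\rho<2,\qquad\tau\ge\max\Big\{\frac{4\rho\eta}{\rho-1},\ \frac{2\rho}{(2-\rho)\sigma^2}\Big\}.\tag{B}$$

**Lemma 4.3.** *Under (A) or (B), the sum $\Sigma=\sum_{k\ge0}(\|Dg^k\|^2+\|Du^k\|^2)$ is finite. Under (A), $\Sigma\le C_0(\Phi_0-\lim_k\Phi_k)$, where $C_0$ depends only on $\rho$ and $\tau/\eta$.*

**Proof.** By Lemma 4.1, $\Phi_k$ and $v^k$ are bounded. The inequality for $\tau$ in (A) is equivalent to $4\theta(1-\epsilon)>1$. This says that the second form in (8) is positive definite, so summing Lemma 4.2 proves both claims under (A).

Now assume (B). Then $2\epsilon<\theta<\frac12$ and $\kappa/(\mu\sigma^2)\le\frac12$. Put $a=Dv^k$ and $a'=Dv^{k-1}$. By (7),

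$$Dw^k=\mu a+\theta(a+a')=\tfrac12(a+a')+\tfrac\mu2(a-a').$$

Therefore

$$\|Dw^k\|^2-\mu\langle Dw^k,a\rangle=\theta\langle Dw^k,a+a'\rangle\ge\tfrac{\theta\mu}2(\|a\|^2-\|a'\|^2).$$

For $k\ge1$, the vector $Dw^k$ lies in the range of $H^\top$. Since $H^\top y=0$, it follows that $\|Dw^k\|\le\|Dr^k\|/\sigma$. Also $\langle Dr^k,Du^k\rangle=-\kappa\langle Dw^k,a\rangle$ by (6). The first form in (8) now gives, for $k\ge1$,

$$Q_k\ge(\tfrac12-2\epsilon)\|Dr^k\|^2+(\theta-2\epsilon)\|Du^k\|^2+\tfrac{\kappa\theta}2\Delta\{\|Dv^{k-1}\|^2\}.$$

The last term telescopes, so summing Lemma 4.2 gives $\Sigma<\infty$. □

### 4.3. Global convergence

Let $\mathcal Z=\{z=(w,b,u):\langle y,u\rangle=0\}$. For $S\subseteq[m]$, let $T_S:\mathcal Z\to\mathcal Z$ be one iteration of Algorithm 1 performed with the set $S$, whether or not $S$ is admissible. This map is continuous and piecewise affine, and the step satisfies (5)–(7). For $1<\rho<2$, define a norm on $\mathcal Z$ by

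$$\|z\|_*^2=\|Hw+by\|^2+\frac1\rho\|u\|^2+\frac\kappa{\rho\theta}\|\tau H^\top u-w\|^2 .$$

**Lemma 4.4.** *For $1<\rho<2$, there is $c>0$ such that, for all $S$ and all $z,z'\in\mathcal Z$,*

$$\|T_Sz-T_Sz'\|_*^2\le\|z-z'\|_*^2-c\|(z-z')-(T_Sz-T_Sz')\|_*^2.\tag{10}$$

**Proof.** In this proof, each symbol denotes the difference between the corresponding quantities for $z$ and $z'$. A superscript $+$ marks the value after the step, and $\Delta$ marks the change during the step.

Put $a=(v-w)/\theta$. Then $\|z-z'\|_*^2=\|r\|^2+\frac1\rho\|u\|^2+\frac{\kappa\theta}\rho\|a\|^2$. By (7), $a^+=\Delta v$ and $\Delta w=(1-\theta)a^++\theta a$.

Both $N_S$ and $I-N_S$ act coordinatewise by nondecreasing functions. Hence

$$0\le2\langle\nu,d^+\rangle=2\langle p-\Delta r,\ r^+-\Delta u/\rho\rangle .$$

The four products in this expression are

$$\begin{aligned}2\langle p,r^+\rangle&=-2\kappa\|w^+\|^2\le0,\\2\langle p,\Delta u\rangle&=\|u^+\|^2-\|u\|^2+\mu\|\Delta u\|^2,\\2\langle\Delta r,r^+\rangle&=\|r^+\|^2-\|r\|^2+\|\Delta r\|^2,\\2\langle\Delta r,\Delta u\rangle&=-2\kappa\langle\Delta w,a^+\rangle=-\kappa\big(\theta\|a^+\|^2-\theta\|a\|^2+\theta\|a^++a\|^2+2\mu\|a^+\|^2\big).\end{aligned}$$

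It follows that $\|z-z'\|_*^2-\|T_Sz-T_Sz'\|_*^2$ is at least

$$\|\Delta r\|^2+\tfrac\mu\rho\|\Delta u\|^2+\tfrac\kappa\rho\big(\theta\|a^++a\|^2+2\mu\|a^+\|^2\big).$$

Since $\Delta a=2a^+-(a^++a)$, this dominates a fixed positive multiple of $\|\Delta r\|^2+\frac1\rho\|\Delta u\|^2+\frac{\kappa\theta}\rho\|\Delta a\|^2$. This proves (10). □

When the even and odd subsequences of a sequence $a^k$ converge, we write their limits as $\bar a+\tilde a$ and $\bar a-\tilde a$.

**Lemma 4.5.** *Let $0<\rho<2$, and suppose that the even and odd subsequences of $z^k=(w^k,b^k,u^k)$ converge. Then*

$$\bar\nu=\bar u,\quad\bar w=\tau H^\top\bar\nu,\quad\bar d=\bar r,\qquad\tilde\nu=2\tilde r-\mu\tilde u,\quad\tilde w=\mu\tilde v,\quad\tilde d=\tilde r-2\tilde u/\rho,\tag{11}$$

$$4\|\tilde r\|^2+\mu^2\|\tilde u\|^2\le\|\tilde\nu\|^2\le m\kappa^2\eta^2.\tag{12}$$

**Proof.** Taking limits in (5) and (7) gives (11). By (6), $\langle\tilde r,\tilde u\rangle=-\kappa\mu\|\tilde v\|^2\le0$, which yields the first inequality in (12). The second follows from $0\le\nu_i^k\le2\kappa\eta$. □

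**Theorem 4.1** (Period at most two). *Assume (A) or (B). For every data set and every run of Algorithm 1, we have $S_{k+2}=S_k$ for all large $k$. Exactly one of the following holds.*

*(i) The set $S_k$ is eventually constant, and $(w^k,b^k,d^k,\beta^k)$ converges linearly. Its primal limit is proximal stationary and is a local minimizer of (1).*

*(ii) The set $S_k$ eventually alternates between two different sets, and the even and odd subsequences converge linearly to different limits. Let $\omega$ be the average of the indicator vectors of the two sets, and put*

$$\delta=\frac{5\eta\sqrt m}{2(2-\rho)\tau}.$$

*Then the midpoint $(\bar w,\bar b)$ minimizes $f_{\omega,\xi}$ for some $\xi$ with*

$$\|\xi\|\le\delta,\qquad|(\bar r_i+\xi_i)_+-1|\le2\delta\quad\text{whenever }\omega_i=\tfrac12.\tag{13}$$

*Moreover, if (A) holds and $z^0=0$, then $\sum_k|S_{k+2}\triangle S_k|\le Cm$, where $C$ depends only on $\rho$ and $\tau/\eta$.*

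**Proof.** *Step 1: the sets become periodic.* Let $i\in S_{k+2}\triangle S_k$. At one of the times $k$ and $k+2$, we have $g_i\ge t$ and $\nu_i=0$. At the other, $\nu_i=\epsilon(g_i)_+\ge\epsilon(t-|Dg_i^k|)$. Hence

$$\epsilon t\le|D\nu_i^k|+\epsilon|Dg_i^k| .$$

By (5), $D\nu^k=(1-\theta)Du^{k+1}+\theta Du^k-Dr^{k+1}+Dr^k$. Squaring and summing over all such pairs $(i,k)$ gives

$$\sum_k|S_{k+2}\triangle S_k|\le C_1\Sigma,\tag{14}$$

where $C_1$ depends only on $\rho$ and $\tau/\eta$. By Lemma 4.3 this is finite. So there are sets $S$ and $S'$ with $S_{2j}=S$ and $S_{2j+1}=S'$ for all large $j$.

*Step 2: both subsequences converge.* Let $T=T_{S'}\circ T_S$. Two applications of Lemma 4.4 show that $T$ satisfies (10) with $c/2$ in place of $c$. For large $j$ we have $z^{2j+2}=Tz^{2j}$. This sequence is bounded by Lemma 4.1.

Lemma 4.3 gives $Du^k\to0$ and $Dr^k\to0$. By (7), $Dw^k\to0$, and therefore $Db^k\to0$. Thus $z^{2j+2}-z^{2j}\to0$, and every cluster point of $z^{2j}$ lies in the fixed point set $F$ of $T$. In particular, $F\ne\emptyset$.

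Let $\alpha_j$ be the distance from $z^{2j}$ to $F$ in the norm $\|\cdot\|_*$. Compare $z^{2j}$ with its nearest point in $F$ and apply Lemma 2.2. For large $j$,

$$\alpha_{j+1}^2\le\alpha_j^2-\tfrac c2\|z^{2j+2}-z^{2j}\|_*^2\le\Big(1-\frac c{2\lambda^2}\Big)\alpha_j^2 .$$

So $\alpha_j$ decays geometrically, and by the first inequality so do the steps $\|z^{2j+2}-z^{2j}\|_*$. Hence $z^{2j}$ converges linearly to some $z^{\rm e}\in F$. Then $z^{2j+1}$ converges linearly to $z^{\rm o}=T_Sz^{\rm e}$. By (7), the two subsequences of $d^k$ converge linearly as well. Admissibility is a closed condition, so $S$ and $S'$ are admissible at the respective limits.

*Step 3: the case $S=S'$.* Here $T_S$ exchanges $z^{\rm e}$ and $z^{\rm o}$. Lemma 4.4 gives $4c\|z^{\rm e}-z^{\rm o}\|_*^2\le0$, so the whole sequence converges. By (11) and Lemma 2.1, the limit satisfies Definition 3.1. Lemma 3.1 completes the proof of (i).

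*Step 4: the case $S\ne S'$.* For $i\in S\triangle S'$, (3) shows that one of the numbers $\bar d_i\pm\tilde d_i$ is below $1$ and the other is above $1$. So the two limits differ. By (11), (12) and $0<2-\rho<1$,

$$\|\tilde d\|\le\Big(\frac12+\frac2{2-\rho}\Big)\kappa\eta\sqrt m\le\delta .$$

Average (3) over the two limits and use $\bar d=\bar r$. We claim that

$$\tau\bar\nu_i=2\eta\,\omega_i(\bar r_i+\xi_i)_+\quad\text{for some }\xi_i\text{ with }|\xi_i|\le|\tilde d_i| .$$

For $\omega_i=0$, take $\xi_i=0$. For $\omega_i=1$, use the intermediate value theorem. For $\omega_i=\frac12$, take $\xi_i=-|\tilde d_i|$. In this last case $\bar r_i+\xi_i<1<\bar r_i-\xi_i$, and (13) follows.

The equations $\bar w=\tau H^\top\bar\nu$ and $\langle y,\bar\nu\rangle=0$ now say that the gradient of the convex function $f_{\omega,\xi}$ vanishes at $(\bar w,\bar b)$. This proves (ii).

*Step 5: the number of changes.* Using $E(g^k)\ge\frac12\|\nu^k\|^2$, (11) and (12), we obtain

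$$\lim_k\Phi_k\ge\kappa\|\bar w\|^2+\|\tilde\nu\|^2-2\|\tilde r\|^2+\mu\|\tilde u\|^2+\kappa\mu(2-\mu)\|\tilde v\|^2\ge0 .$$

If $z^0=0$, then $v^{-1}=v^0=0$, $\nu^0=\epsilon e$ and $v^1=\rho w^1$. By (6),

$$\kappa\|w^1\|^2=-\langle p^0,\Delta r^0\rangle\le\tfrac14\|p^0-\Delta r^0\|^2=\tfrac14m\epsilon^2 .$$

Hence $\Phi_0\le2m\kappa\eta+\frac\kappa2\|v^1\|^2\le m(2\kappa\eta+\epsilon^2/2)$. Lemma 4.3 and (14) give the last claim. □

We can now remove the convergence hypothesis.

**Theorem 4.2** (Global convergence). *Suppose that $\gamma>0$, which holds for almost every data set. Assume (A) or (B), and let*

$$\tau\ge\frac{9\eta\sqrt m}{(2-\rho)\gamma}.\tag{15}$$

*Then, in every run of Algorithm 1, the set $S_k$ changes only finitely often and the whole sequence $(w^k,b^k,d^k,\beta^k)$ converges linearly. Its primal limit is proximal stationary and is a local minimizer of (1).*

*In particular, for every $\rho\in(1,2)$ and almost every data set, this holds for all $\tau$ above a threshold that does not depend on the starting point.*

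**Proof.** Theorem 3.1 shows that $\gamma>0$ for almost every data set. Suppose that case (ii) of Theorem 4.1 occurs. Then $\omega$ has at least one entry equal to $\frac12$. For every such index $i$, Lemma 3.2 and (13) give

$$|R_i(\omega)-1|\le|R_i(\omega)-(\bar r_i+\xi_i)_+|+|(\bar r_i+\xi_i)_+-1|\le(\sqrt2+2)\delta .$$

Since $\frac52(2+\sqrt2)<9$, this implies $\gamma<9\eta\sqrt m/((2-\rho)\tau)$, contrary to (15). So case (i) holds. The last statement follows because (B) and (15) hold for all large $\tau$. □

### 4.4. Computational complexity

The matrix $I+\tau H^\top H$ is fixed and can be factored once. When $n>m$, one factors $I+\tau HH^\top$ instead. This costs $O(\min\{m,n\}^2\max\{m,n\})$, which is the cost of one iteration of [1, Algorithm 1] with a full working set. Each iteration then costs $O(mn)$. The bound per iteration in [1] is $O(mn+\min\{n,|\Gamma_k|\}^2\max\{n,|\Gamma_k|\})$, so omitting the shortcuts does not increase it.

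## 5. Examples

Throughout this section, ties are broken as in [1].

**Example 5.1** (Theorem 4.2 fails for Algorithm 1 of [1]). That algorithm uses the same $d$-update as ours. With $\Gamma=\Gamma_k$, its other updates are

$$\begin{aligned}&(I+\tau H_\Gamma^\top H_\Gamma)w^{k+1}=\tau H_\Gamma^\top(e-b^ky-d^{k+1}+u^k)_\Gamma,\\&b^{k+1}=\langle y,e-Hw^{k+1}-d^{k+1}+u^k\rangle/m,\\&u_\Gamma^{k+1}=u_\Gamma^k+\rho(r^{k+1}-d^{k+1})_\Gamma,\qquad u_i^{k+1}=0\quad(i\notin\Gamma).\end{aligned}$$

Let $\langle y,e\rangle=0$ and $m\ge n+2$. Let $\Pi$ be the orthogonal projector onto the range of $[H\ y]$. Consider the data for which $[H\ y]$ has full column rank and $\|\Pi e\|<1/20$. They form a nonempty open set, which is invariant under centering. We show that *for all these data, all $\rho\ge1$ and all $\tau\ge2\eta$, the algorithm has an attracting two-cycle.*

Start from $z^0=0$. Then $g^0=e$, $\Gamma_0=[m]$ and $d^1=(1-\epsilon)e$. We have $Hw^1=\epsilon Pe$, where $P=\tau H(I+\tau H^\top H)^{-1}H^\top$ satisfies $P=P\Pi$ and $\|P\|\le1$. The $b$-update makes $e-r^1$ the projection of $Hw^1$ onto $y^\perp$. Hence $\|e-r^1\|<\epsilon/20$, and for every $i$,

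$$g_i^1=1+\rho\epsilon+(1+\rho)(r_i^1-1)>1+0.9\epsilon>t .$$

The last inequality holds because $(1-\epsilon)^{-1/2}\le1+2(\sqrt2-1)\epsilon$ for $0\le\epsilon\le\frac12$. Thus $\Gamma_1=\emptyset$, which gives $w^2=0$, $u^2=0$ and $b^2=\langle y,e-r^1\rangle/m=0$. So $z^2=z^0\ne z^1$.

The inequalities $0<g_i^0<t<g_i^1$ are strict, so they persist for starting points near $0$. Such a point is sent in two steps to $(0,b,0)$ with $b$ small. The $b$-update is equivalent to $\langle y,r^{k+1}\rangle=\langle y,r^k-\nu^k\rangle$, so two more steps lead to $(0,(1-\epsilon)b,0)$. Hence the cycle attracts a neighborhood of $0$.

**Example 5.2** (Some data must be excluded). Suppose that $\sum_iy_i=0$ and $\sum_iy_ix_i=0$, as for the four-point XOR problem. Run our Algorithm 1 from $z^0=0$. By induction, $w^k=0$, $b^k=0$, and $u^k$ and $\nu^k$ are multiples of $e$. If $u^k$ converged, (7) would give $d^k\to e$, which contradicts (3). So the sequence fails to converge for every $\tau$ and $\rho$. Under (A) or (B), case (ii) of Theorem 4.1 occurs.

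**Example 5.3** (The parameter restrictions). Take $m=2$, $n=1$, $x_1=h$, $x_2=-h$ and $y=(1,-1)^\top$. Let $0<\rho<2$, and run our Algorithm 1 from $z^0=0$. Then $b^k=0$, and $r^k,u^k,g^k,\nu^k$ are multiples of $e$, which we identify with scalars. Put

$$a=2\tau h^2,\qquad A=1-a,\qquad B=\frac{1/\mu-a}{1+2a}.$$

If the even and odd subsequences converge, then (11) gives $\bar g=1+A\bar\nu$ and $\tilde g=-B\tilde\nu$. Each of the two limits is either *retained*, with $g\le t$ and $\nu=\epsilon g_+$, or *discarded*, with $g\ge t$ and $\nu=0$.

Assume $A>t/(t+1)$. Assume also that $|B|<A$ or that the two limits coincide. Since $|\tilde\nu|\le\bar\nu$, both limits then have $g\ge1$. There are three cases.

- If both are discarded, then $\bar g=1<t$, a contradiction.
- If both are retained, then $\bar g=1+A\epsilon\bar g\le t$. This gives $A\le t/(t+1)$, a contradiction.
- If exactly one is retained, the limits differ and $|\tilde\nu|=\bar\nu\le\epsilon t/2$. The discarded limit satisfies $t\le1+(A+B)\bar\nu$, so $(A+B)/2\ge t/(t+1)$.

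We draw two conclusions.

(i) *The order $\eta/\gamma$ in (15) cannot be improved.* The cases above show that the sequence does not converge when $a<1/(t+1)$. The weighting $(\frac12,\frac12)$ has $R_1=R_2=1/(1+2\eta h^2)$. The weighting $(\frac12,0)$ has $R_1=0$, and $(\frac12,1)$ has $R_1\to4/3$ as $h\to0$. By symmetry, $\gamma=2\eta h^2/(1+2\eta h^2)$ for small $h>0$. With $\tau=\eta/(3\gamma)$, we have $a\to1/3$ and $t\to1$ as $h\to0$. So convergence fails at this penalty for all small $h$, although $\gamma>0$.

(ii) *The constant $4/3$ in (A) cannot be lowered below $6/5$.* At $a=1/(t+1)$ we have $A=t/(t+1)$ and $B>-A$. The inequality $B<A$ is then equivalent to

$$\frac\rho{2-\rho}<1+\frac{2t}{(t+1)^2}.$$

This holds for every $\tau$ if $\rho\le1$, and for all large $\tau$ if $\rho<6/5$. For such $\rho$ and $\tau$, choose $h$ so that $a$ is slightly less than $1/(t+1)$. Then $|B|<A$ and $(A+B)/2<t/(t+1)<A$, which rules out all three cases. The iterates approach neither a point nor a two-cycle.

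## 6. Conclusion

The convergence assumed in [1, Theorem 4.2] fails on an open set of data for the algorithm stated there. For the underlying ADMM with a long dual step, a two-step energy shows that a cycle of length two is the only obstruction to convergence. For almost all data, a large fixed penalty removes this obstruction, and the iterates converge linearly to a local minimizer.

Several questions remain. The critical dual step for a data-independent theorem lies between $6/5$ and $4/3$, and we have not determined it. Theorem 4.2 does not cover $\rho\le1$. The gap $\gamma$ is a minimum over exponentially many weightings, so (15) may be very conservative for a particular run. Finally, as in [1], our results give no guarantee on the quality of the local minimizer that is reached.
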